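# The Optimal Noise Gain of Equal-Rate Critical Sampling of Time-vertex Graph Signals Cannot Be Approximated within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A jointly bandlimited time-vertex graph signal can be reconstructed exactly at the critical rate by filtering and sampling at each vertex. We study the smallest amplification of white noise among all linear schemes that do so at prescribed vertex rates. We prove that there is a fixed, very large number of vertices for which no algorithm approximates this optimum within any constant factor. The result holds for complete graphs with rational weights, low-pass signals, and one third of the Nyquist rate at every vertex. It persists under vanishing oversampling. The proof strengthens MIP\* = RE to a system of matrix equations of fixed size that is sound against bounded matrices that need not be self-adjoint. A nine-vertex example, with unequal rates, shows that two-tap filters can outperform ideal multi-band sampling by an arbitrarily large factor.

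## Highlights

- On weighted graphs of one fixed size, the optimal noise gain of linear equal-rate critical sampling has no computable constant-factor approximation.
- The block length needed to come within a constant factor of this optimum has no computable bound.
- Finitely many polynomial equations without adjoints can force approximate matrix solutions to be unitarizable.

## 1. Introduction

Sensor networks produce one time series at each vertex of a graph. The time-vertex framework [2] describes such data by a joint spectrum. When this spectrum has small support, the vertices can share the work of sampling.

Sheng, Feng, Yu, Ji and Hu [1] determined the total rate needed for a jointly bandlimited time-vertex graph signal (TVGS). Building on [3], they also bounded the rate of each set of vertices. Their multi-band scheme attains the critical total rate by applying ideal bandpass filters and choosing a set of vertices in each subband. They observe that critical schemes are not unique and that hardware may constrain individual vertices. They close by suggesting other filter banks in place of the ideal filters.

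This raises a design question. *Given the rate of each vertex, which critical scheme is the most stable, and how stable is it?* For a static graph signal, optimizing the sampling set is a finite problem [4]. For one stationary process, optimal prefilters are known [5]. For several sensors, related problems are treated by iterative methods and lower bounds [6,7]. One might hope for a formula, or at least a scheme that is optimal up to a factor depending on the number of vertices. We show that no computable answer of either kind exists.

Our source of undecidability is MIP\* = RE [8], in its graph-colouring form [9,10]. The closest application we know is [11], which uses nonlocal games and projections attached to the vertices of a graph to show that Gaussian network capacity is uncomputable. Thus the connection between linear Gaussian problems and quantum strategies is not new here. Undecidability is also known for two related exact questions: membership in quantum correlation sets of fixed size [12], and representability by subspace arrangements [13]. Exact undecidability does not exclude approximation.

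Excluding *every* approximation factor meets a specific obstacle. Critical reconstruction is carried out by oblique projections. A scheme that may lose a large factor can use very oblique ones, whereas MIP\* = RE concerns orthogonal projections. We remove this obstacle by constructing a finite algebraic certificate that a tuple of matrices is approximately similar to a unitary tuple.

The main contributions are as follows.

- We prove that the optimal noise gain of linear critical sampling, at rate $1/3$ per vertex, cannot be approximated within any constant factor on weighted graphs of a fixed size (Theorem 2).
- We prove a fixed-size, non-self-adjoint strengthening of the undecidability given by MIP\* = RE (Theorem 4).
- We give an explicit unbounded separation between two-tap filters and multi-band sampling (Section 6).

The certificate combines known tools: a group of Ershov and Jaikin-Zapirain [14], the fixed-point method of Wang and Izeki–Nayatani [15], Fell's absorption principle, and unitarization of bounded groups in finite von Neumann algebras [16]. The passage to linear equations follows ideas of von Staudt and Jacobson–Rickart [17]. We prove the versions that we need.

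Sections 2 and 3 give the models and the problem. Section 4 states the results and derives the sampling theorems from Theorem 4, which is proved in Section 5 and Appendix A. Section 6 contains the example, and Section 7 concludes. Table 1 lists the notation.

**Table 1. Notations**

| Notation | Description |
|---|---|
| $\mathcal G$, $N$ | a weighted undirected graph and its number of vertices |
| $B_{\mathcal G}$, $V$ | the vertex-domain bandwidth and the low-pass subspace |
| $\Psi_v$, $\Phi_{uv}$ | sampling and interpolation matrices |
| $\Gamma$, $\Gamma^+$ | the optimal noise gain, without and with vanishing oversampling |
| $\tau$ | the normalized trace, $\tau(I)=1$ |
| $\lVert a\rVert$, $\lVert a\rVert_p$ | the operator norm, and $(\tau\lvert a\rvert^p)^{1/p}$ |
| $\mathcal R$ | a limit ring of matrix sequences |

## 2. Models

### 2.1. Jointly bandlimited signals

Let the Laplacian of $\mathcal G$ have eigenvalues $\lambda_1\le\dots\le\lambda_N$. Fix $B_{\mathcal G}$ with $\lambda_{B_{\mathcal G}}<\lambda_{B_{\mathcal G}+1}$, and let $V\subset\mathbb C^N$ be spanned by the first $B_{\mathcal G}$ eigenvectors. We consider signals with $\mathbf X(\cdot,t)\in V$ for every $t\in\mathbb Z$.

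This is the simplest case of the model in [1]: each active graph frequency occupies the whole temporal band. A continuous-time signal whose active components share one band reduces to this case through its Nyquist samples. A block of $n$ instants is an element of $V\otimes\mathbb C^n$, with component $x_v\in\mathbb C^n$ at vertex $v$.

**Lemma 1.** Let $V\subsetneq\mathbb C^N$ be spanned by rational vectors, contain the constant vector $\mathbf 1$, and have dimension at least two. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Then the weights $1-\Pi_{uv}$, $u\ne v$, are rational and lie in $[1/2,3/2]$. The resulting complete graph has low-pass subspace $V$, and $\lambda_{\dim V+1}-\lambda_{\dim V}=1$.

*Proof.* Since $\|\Pi-I/2\|=1/2$, we have $|\Pi_{uv}|\le1/2$ for $u\ne v$. Since $\Pi\mathbf 1=0$, the Laplacian is $NI-\mathbf 1\mathbf 1^T+\Pi$. Its eigenvalues are $0$ on $\mathbf 1$, $N$ on $V\cap\mathbf 1^\perp$, and $N+1$ on $V^\perp$. ∎

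### 2.2. Matrix sequences

Fix a free ultrafilter on $\mathbb N$, and write $\lim$ for limits along it. Given sizes $n_\nu\ge1$, consider sequences $a=(a_\nu)$ of complex $n_\nu\times n_\nu$ matrices. Put
$$\mathcal B=\{a:\lim\|a_\nu\|_p<\infty\text{ for some }p>0\},\qquad \mathcal N=\{a:\lim\|a_\nu\|_p=0\text{ for some }p>0\}.$$
The quantity $\|a\|_p$ increases with $p$. We also have $\|ab\|_{p/2}\le\|a\|_p\|b\|_p$ and, for $p\le1$, $\|a+b\|_p^p\le\|a\|_p^p+\|b\|_p^p$. Hence $\mathcal B$ is a $*$-algebra and $\mathcal N$ is a proper ideal. If $a\in\mathcal B$ and $\operatorname{rank}(a_\nu)/n_\nu\to0$, then $a\in\mathcal N$, because its support projections form a sequence in $\mathcal N$.

**Definition 1.** A *limit ring* is a quotient $\mathcal R=\mathcal B/\mathcal N$. A *triad* in a unital algebra is a triple $(Y_1,Y_2,Y_3)$ with $Y_cY_{c'}=\delta_{cc'}Y_c$ and $Y_1+Y_2+Y_3=1$. Self-adjointness is not required.

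A *tracial ultraproduct* is, as usual, the algebra of matrix sequences bounded in operator norm, modulo those with $\lim\|a_\nu\|_2=0$. Its corner by a nonzero orthogonal projection is again a tracial ultraproduct.

A *quantum 3-colouring* of a finite simple graph $\mathcal H$ consists of orthogonal projections $p_{j,c}$, for vertices $j$ and $c\in\{1,2,3\}$. They must satisfy $\sum_cp_{j,c}=1$ at each vertex and $p_{j,c}p_{k,c}=0$ on each edge $jk$.

**Theorem 1** ([8], [9, Theorems 4.5–4.6], [18, Corollary 3.7]). An algorithm maps each Turing machine to a finite simple graph $\mathcal H$ with the following properties.

1. If the machine halts, $\mathcal H$ has a quantum 3-colouring by finite matrices.
2. Otherwise, $\mathcal H$ has no quantum 3-colouring in any tracial ultraproduct.

## 3. Problem Formulation

### 3.1. Sampling with local filter banks

Vertex $v$ observes $y_v=x_v+z_v$. The noise has mean zero and unit variance, and is uncorrelated across vertices and time.

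A *scheme of block length $n$* consists of matrices $\Psi_v\in\mathbb C^{r_v\times n}$ and $\Phi_{uv}\in\mathbb C^{n\times r_v}$. Vertex $v$ keeps the $r_v$ samples $\Psi_vy_v$, and the reconstruction is
$$\hat x_u=\sum_v\Phi_{uv}\Psi_vy_v .$$
The scheme is *exact* if it returns every $x\in V\otimes\mathbb C^n$ in the absence of noise. Its mean squared error per instant is then its *noise gain*,
$$\sum_{u,v}\|\Phi_{uv}\Psi_v\|_2^2 .$$

**Definition 2.** For rates $d=(d_v)$, let $\Gamma(\mathcal G,d)$ be the infimum of the noise gain over all $n$ and all exact schemes with $r_v\le d_vn$. Put
$$\Gamma^+(\mathcal G,d)=\sup_{\varepsilon>0}\Gamma(\mathcal G,d+\varepsilon\mathbf 1)\le\Gamma(\mathcal G,d).$$
The rates are *critical* if $\sum_vd_v=B_{\mathcal G}$.

Filters of infinite length give the same infimum. Indeed, a perfect-reconstruction bank with decimation $n$ acts as an exact block scheme at almost every polyphase frequency. Its noise gain is the average of the gains of these block schemes.

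### 3.2. Multi-band sampling

To meet prescribed rates by the method of [1], one divides the temporal band into subbands. In each subband one samples $B_{\mathcal G}$ vertices that determine the vectors of $V$. The rates and the noise gain are linear in the widths of the subbands. The best multi-band scheme is therefore found by a finite linear program.

## 4. Critical Sampling and Reconstruction with Minimum Noise Gain

### 4.1. Main results

For $N$ divisible by three, take $B_{\mathcal G}=N/3$ and $d_v=1/3$ at every vertex, and omit $d$ from the notation. Let $\mathfrak G_N$ be the class of complete graphs on $N$ vertices that have rational weights in $[1/2,3/2]$, satisfy $\lambda_{N/3+1}-\lambda_{N/3}=1$, and admit an exact scheme at these rates.

**Theorem 2.** There is an integer $N_0$ with the following property. For every constant $K\ge1$, no algorithm computes from each $\mathcal G\in\mathfrak G_{N_0}$ a rational number $g$ satisfying
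$$\Gamma^+(\mathcal G)/K\le g\le K\,\Gamma(\mathcal G).$$
In particular, neither $\Gamma$ nor $\Gamma^+$ can be approximated within any constant factor on $\mathfrak G_{N_0}$.

This follows from an unbounded gap.

**Theorem 3.** There is an integer $N_0$ such that, from a Turing machine, one can compute a constant $C$ and a sequence of graphs $\mathcal G_s\in\mathfrak G_{N_0}$, $s=1,2,\dots$, with the following properties.

1. If the machine halts, then $\Gamma(\mathcal G_s)\le Cs^2$ for every $s$.
2. Otherwise, $\Gamma^+(\mathcal G_s)/s^2\to\infty$ as $s\to\infty$.

*Proof of Theorem 2.* Suppose that such an algorithm exists. We may take $K$ to be an integer. Run it on $\mathcal G_1,\mathcal G_2,\dots$, and stop when the output for $\mathcal G_s$ exceeds $KCs^2$. By Theorem 3, this procedure stops exactly when the machine does not halt. No such procedure exists. ∎

**Corollary 1.** For every $K\ge1$, the following hold on $\mathfrak G_{N_0}$.

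1. No computable function of $\mathcal G$ bounds the block length needed for an exact critical scheme of gain at most $K\Gamma(\mathcal G)$. In particular, no algorithm always produces such a scheme.
2. No algorithm lists valid lower bounds on $\Gamma(\mathcal G)$ whose supremum is always at least $\Gamma(\mathcal G)/K$.

*Proof.* For bounded block length, the infimum of the gain is computable by Tarski's decision procedure for the reals. A bound as in (1) would therefore contradict Theorem 2. These infima also decrease to $\Gamma$ as the bound on the block length grows. Given lower bounds as in (2), we could wait until an upper and a lower bound are within a factor $2K$, again contradicting Theorem 2. ∎

Prescribing the individual rates is essential. Every exact scheme has gain at least $B_{\mathcal G}$, since it is the identity on a space of dimension $nB_{\mathcal G}$. If only the total rate is prescribed, one can sample the vertices of a maximum-volume square submatrix of a basis of $V$. By Cramer's rule, the gain is then at most $B_{\mathcal G}(N-B_{\mathcal G}+1)$.

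We derive Theorem 3 from the next statement.

**Theorem 4.** There are absolute constants $J$ and $M$ such that, from a Turing machine, one can compute a number $\beta$ and rational linear forms
$$\ell_k(Y)=\sum_{j=1}^J\sum_{c=1}^3a_{kjc}Y_{j,c},\qquad k=1,\dots,M,$$
with the following properties.

1. If the machine halts, then for every $\delta>0$ there are $n$ and $J$ triads of $n\times n$ matrices with $\operatorname{rank}Y_{j,c}=n/3$, $\|Y_{j,c}\|\le\beta$ and $\|\ell_k(Y)\|\le\delta$ for all $j,c,k$.
2. Otherwise, no $J$ triads in any limit ring satisfy $\ell_1(Y)=\dots=\ell_M(Y)=0$.

Part (2) excludes approximate solutions under every fixed bound on their norms, however large.

### 4.2. A critical scheme in the halting case

Put $N_0=3(2M+J+1)$. For a positive integer $s$, let $V_s$ consist of the vectors with coordinates
$$
\begin{aligned}
x_{k^\pm,c}&=\eta_k^\pm, && 1\le k\le M,\\
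x_{j,c}&=\xi_j+s\sum_ka_{kjc}(\eta_k^+-\eta_k^-), && 1\le j\le J,\\
x_{0,c}&=\zeta+\delta_{c1}u, && u=s\Big(\sum_j\xi_j-J\eta_1^+\Big),
\end{aligned}\tag{1}
$$
where $c\in\{1,2,3\}$ and $\eta_k^\pm,\xi_j,\zeta$ are free parameters. This space has dimension $N_0/3$. Setting every parameter to one gives $\mathbf 1$. Let $\mathcal G_s$ be the graph supplied by Lemma 1.

#### 4.2.1. Sampling

Take any $J$ matrix triads whose members have rank $n/3$. Let $(\Pi_1,\Pi_2,\Pi_3)$ be a triad of coordinate projections of the same rank. Vertex $(j,c)$ keeps $Y_{j,c}y_{j,c}$. Vertices $(k^\pm,c)$ and $(0,c)$ apply $\Pi_c$ to their observations. Each vertex thus keeps $n/3$ numbers.

#### 4.2.2. Recovery

Compute, in this order,
$$\hat\eta_k^\pm=\sum_c\Pi_cy_{k^\pm,c},\qquad \hat\xi_j=\sum_cY_{j,c}\Big(y_{j,c}-s\sum_ka_{kjc}(\hat\eta_k^+-\hat\eta_k^-)\Big),$$
$$\hat u=s\Big(\sum_j\hat\xi_j-J\hat\eta_1^+\Big),\qquad \hat\zeta=\sum_c\Pi_cy_{0,c}-\Pi_1\hat u,$$
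and substitute in (1). This scheme is exact, so $\mathcal G_s\in\mathfrak G_{N_0}$ for every machine.

*Proof of Theorem 3(1).* Use the triads of Theorem 4(1) with $\delta=1/s$. Measure errors by their root mean square per instant. The errors $e_k^\pm=\hat\eta_k^\pm-\eta_k^\pm$ have size $1$, and each $\hat\xi_j-\xi_j$ has size $O(s)$. Their sum is
$$\sum_j(\hat\xi_j-\xi_j)=\sum_{j,c}Y_{j,c}z_{j,c}-s\sum_k\ell_k(Y)(e_k^+-e_k^-),$$
which has size $O(1)$. Hence $\hat u$, $\hat\zeta$ and all reconstructed coordinates have errors of size $O(s)$. The triangle inequality gives every implied constant explicitly in terms of $J$, $M$, $\beta$ and $\max|a_{kjc}|$. So the gain is at most $Cs^2$ with $C$ computable. ∎

### 4.3. The lower bound in the non-halting case

*Proof of Theorem 3(2).* Suppose that the conclusion fails. Along a sequence $s\to\infty$, there are then exact schemes for $\mathcal G_s$ with $r_v\le(1/3+1/s)n$ and gain $O(s^2)$. Form the limit ring of their block lengths.

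Put $Q_v=\Phi_{(0,1),v}-\Phi_{(0,2),v}$ and $R_v=Q_v\Psi_v$. Then $\|R_v\|_2=O(s)$, and exactness gives $\sum_vR_vx_v=u$. Comparing the coefficients of $\zeta$, $\xi_j$ and $\eta_k^-$ yields
$$\sum_cR_{0,c}=0,\qquad \sum_cR_{j,c}+sR_{0,1}=sI,\qquad \sum_cR_{k^-,c}=s\sum_{j,c}a_{kjc}R_{j,c}.\tag{2}$$
Set $Y_{j,c}=R_{j,c}/s$. Then $\|Y_{j,c}\|_2=O(1)$, and the last identity gives $\|\ell_k(Y)\|_2=O(1/s)$. It remains to show that these matrices define triads in the limit ring.

Stack $\Psi_{0,1},\Psi_{0,2},\Psi_{0,3}$. The resulting matrix has rank $n$, because signals with only $\zeta$ nonzero are recovered. It has at most $n+3n/s$ rows. By (2), the rows of $[Q_{0,1}\ Q_{0,2}\ Q_{0,3}]$ lie in its left kernel. Therefore
$$\operatorname{rank}\Big(I-\sum_cY_{j,c}\Big)=\operatorname{rank}R_{0,1}\le3n/s.\tag{3}$$

Now fix $j$. Let $\Psi$ be the stack of the three matrices $\Psi_{j,c}$, and let $Q=s^{-1}[Q_{j,1}\ Q_{j,2}\ Q_{j,3}]$. The kernels of $I-Q\Psi$ and $I-\Psi Q$ have the same dimension, which is at least $n-3n/s$ by (3). Thus $I-\Psi Q$ has rank at most $6n/s$. The same bound holds for
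$$Y_{j,c}Y_{j,c'}-\delta_{cc'}Y_{j,c}=s^{-1}Q_{j,c}\,(\Psi Q-I)_{cc'}\,\Psi_{j,c'}.$$

All defects in the triad identities therefore lie in $\mathcal B$ and have vanishing normalized rank. Hence they lie in $\mathcal N$. This contradicts Theorem 4(2). ∎

## 5. Matrix Equations of Fixed Size

This section proves Theorem 4.

### 5.1. Determinants and idempotents

**Lemma 2.** In a limit ring $\mathcal R$ the following hold.

1. Every unit has an invertible representative $a$ with $a^{-1}\in\mathcal B$.
2. If $y$ is positive definite and $y,y^{-1}\in\mathcal B$, then $\lim\|\log y_\nu\|_2$ is finite. It is zero if $y-1\in\mathcal N$.
3. With representatives as in (1), $\Delta(a)=\lim n_\nu^{-1}\log|\det a_\nu|$ defines a homomorphism $\mathcal R^\times\to\mathbb R$.
4. For idempotents, $\dim e=\Delta(1+e)/\log2$ is invariant under conjugation, additive when $ef=fe=0$, and zero only for $e=0$. If $e\ne0$, then $e\mathcal Re$ is isomorphic as an algebra to a limit ring.

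*Proof.* (1) Let $ab=1-r$ with $\lim\|r_\nu\|_p=0$. Write $a=U|a|$ with $U$ unitary. Put $\tilde a=U(|a|+\eta)$, where $\eta_\nu=\|r_\nu\|_p+1/\nu$. Then $\tilde a-a\in\mathcal N$ and $\tilde a^{-1}=(\tilde a^{-1}a)b+\tilde a^{-1}r$. Here $\|\tilde a^{-1}a\|\le1$ and $\|\tilde a^{-1}r\|_p\le1$, so $\tilde a^{-1}\in\mathcal B$.

(2) For $0<p\le1$ and $t>0$ we have $\log^2t\le C_p\,((t-1)^2/t)^p$. Apply this to the eigenvalues of $y_\nu$, with $p$ small enough.

(3) Part (2), applied to $a^*a$, shows that $\Delta(a)$ is finite and vanishes when $a-1\in\mathcal N$. The determinant is multiplicative.

(4) Choose a representative $g$ of $1-2e$, and put $h=1+g^*g$. Then $h^{\pm1/2}\in\mathcal B$, and $hg=g+g^*=g^*h$ in $\mathcal R$. So $h^{1/2}eh^{-1/2}$ has a Hermitian representative $a$. Let $P$ be the spectral projection of $a$ for $(1/2,\infty)$. Since $|a-P|\le2|a^2-a|$, we have $a=P$ in $\mathcal R$.

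Thus $e$ is conjugate to $P$, and $\dim e=\lim\tau(P_\nu)$. If this limit is zero, then $e=0$. If it is positive, then $P\mathcal RP$ is the limit ring with sizes $\operatorname{rank}P_\nu$. Invariance follows from (3), and additivity follows from $(1+e)(1+f)=1+e+f$. ∎

### 5.2. A finite certificate of unitarity

Let $\Lambda_1,\Lambda_2,\Lambda_3$ be copies of the additive group $\mathbb F_5^{13}$. Let $\Lambda$ be their free product, modulo the relations that $[x,x']$ commutes with $\Lambda_i$ and $\Lambda_j$ whenever $x\in\Lambda_i$, $x'\in\Lambda_j$ and $i\ne j$. This finitely presented group is of the type studied in [14].

Let $\sigma_1,\dots,\sigma_6$ be units of an $\mathbb F_5$-algebra, and write $e_{ij}(a)$ for the elementary $3\times3$ matrices over it. Send the thirteen generators of $\Lambda_1$ to $e_{12}(1)$ and $e_{12}(\sigma_i^{\pm1})$. Treat $\Lambda_2$ and $\Lambda_3$ in the same way, using $e_{23}$ and $e_{31}$. Since $[e_{ij}(a),e_{jk}(b)]=e_{ik}(ab)$ for distinct $i,j,k$, this defines a homomorphism on $\Lambda$. Moreover, $e_{21}(a)=[e_{23}(a),e_{31}(1)]$ and
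$$\operatorname{diag}(\sigma,\sigma^{-1},1)=e_{12}(\sigma)e_{21}(-\sigma^{-1})e_{12}(\sigma)\,e_{12}(-1)e_{21}(1)e_{12}(-1).$$
So we can fix elements $w_1,\dots,w_6\in\Lambda$ whose images are always $\operatorname{diag}(\sigma_i,\sigma_i^{-1},1)$.

**Definition 3.** A *certificate* for units $G_1,\dots,G_6$ of an algebra consists of a unit $W$ and a homomorphism $\rho$ from $\Lambda$ to the units, such that every $G_i$ commutes with $\rho(\Lambda)$ and
$$G_i\,\rho(w_i)\,W=W\rho(w_i),\qquad i=1,\dots,6.\tag{4}$$

These conditions form a fixed finite list of polynomial equations without adjoints. The next two lemmas show that unitary matrices have approximate certificates, and that a certificate forces unitarizability.

**Lemma 3.** Let $G_1,\dots,G_6$ be unitary $m\times m$ matrices and let $\delta>0$. After tensoring them with an identity matrix, there are a unitary matrix $W$ and a unitary representation $\rho$ of $\Lambda$, commuting with the $G_i$, such that (4) holds up to $\delta$ in operator norm.

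*Proof.* Let $Z\subset U(m)$ have the largest cardinality among sets with pairwise distances at least $\delta$. For $Z_0\subset Z$, let $Z_1$ consist of the points of $Z$ at distance less than $\delta$ from $G_iZ_0$. The disjoint union $(Z\setminus Z_1)\cup G_iZ_0$ is again $\delta$-separated, so $|Z_1|\ge|Z_0|$. Hall's theorem gives a permutation $\sigma_i$ of $Z$ with $\|\sigma_i(z)-G_iz\|<\delta$ for all $z$.

Regard the $\sigma_i$ as permutation matrices over $\mathbb F_5$. We obtain a homomorphism from $\Lambda$ to the finite group $\Omega=GL_{3|Z|}(\mathbb F_5)$. Let $\rho$ act on $\ell^2(\Omega)$ by left translation.

The subgroup generated by the images of the $w_i$ acts freely on $\Omega$. It also acts on $Z$ through its upper left block. Hence there is an equivariant map $\phi:\Omega\to Z$. On $\mathbb C^m\otimes\ell^2(\Omega)$, define $W(v\otimes[g])=\phi(g)v\otimes[g]$. The two sides of (4) send $v\otimes[g]$ to
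$$G_i\phi(g)v\otimes[w_ig]\qquad\text{and}\qquad\sigma_i(\phi(g))v\otimes[w_ig].$$
Their difference has operator norm less than $\delta$. ∎

**Lemma 4.** Suppose that units $G_1,\dots,G_6$ of a limit ring have a certificate. Then the $\mathbb Q$-algebra generated by the $G_i^{\pm1}$ has a unital homomorphism into a tracial ultraproduct that sends every $G_i$ to a unitary.

The proof is given in Appendix A.

### 5.3. Encoding a graph in two integers

Let $\mathcal H$ be the graph of Theorem 1, with vertices $0,\dots,q-1$. Let $b_{j+qk}\in\{0,1\}$ be its adjacency entry at $(j,k)$. Put
$$\kappa=2^q-1,\qquad \theta=\sum_{i=0}^{q^2-1}b_i\,2^{q^2-1-i}.$$
Take unknowns $S,D,E,F,A,X,P_1,P_2,P_3$. Abbreviate $a'=FaF$ and $T=(1-E+ES')S$. Let $\Sigma(\kappa,\theta)$ be the following system.

- **(R1)** $S$ and $D$ are invertible, $E^2=E$, $DE=ED=E$, and $2SD=(D+\kappa E)S$.
- **(R2)** $F^2=1$ and $FEE'=EE'$. Each of $S,D,E$ commutes with each of $S',D',E'$.
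- **(R3)** $A^2=A$. The unknowns $A$ and $X$ commute with each other and with $D,D'$. Also $XEE'=0$ and $(X+\theta EE')T=T(2X+A)$.
- **(R4)** $(P_1,P_2,P_3)$ is a triad commuting with $D,S',D'$, and $AP_cP_c'=0$ for each $c$.
- **(R5)** The six units $S,\ F,\ 1-2E,\ 1-2P_1,\ 1-2P_2,\ 1-2P_3$ have a certificate.

We add unknowns for the inverses and for the certificate. Only the two coefficients $\kappa$ and $\theta$ depend on the machine.

**Lemma 5.** If the machine halts, $\Sigma(\kappa,\theta)$ has matrix solutions up to any positive error in operator norm, with all unknowns of norm at most $2^{q^2}$. Otherwise, it has no solution in any limit ring.

*Proof.* Suppose first that $p_{j,c}$ is a quantum 3-colouring on $\mathbb C^m$. Work on $\mathbb C^q\otimes\mathbb C^q\otimes\mathbb C^m$. On the first factor, let $S$ be the cyclic shift, let $E_j$ be the coordinate projections, and put $E=E_0$ and $D=\sum_j2^jE_j$. Let $F$ exchange the first two factors.

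At position $(j,k)$, with $i=j+qk$, let $A$ and $X$ act as the scalars $b_i$ and $\sum_{l<i}b_l2^{i-1-l}$. Put $P_c=\sum_jE_j\otimes I\otimes p_{j,c}$. The operator $T$ increases $i$ by one modulo $q^2$, and (R1)–(R4) hold exactly. Lemma 3 supplies (R5) to any accuracy.

Conversely, take a solution in a limit ring. We construct a quantum 3-colouring in a tracial ultraproduct, so that the machine halts by Theorem 1.

*Step 1: the positions.* Put $E_j=S^jES^{-j}$ and $\tilde D=2SDS^{-1}=D+\kappa E$. We claim that
$$DE_j=E_jD=2^jE_j,\qquad 0\le j<q.$$
This holds for $j=0$. Suppose that it holds for some $j<q-1$. Then $\tilde D$ acts on either side of $E_{j+1}$ as $2^{j+1}$, and on either side of $E$ as $2^q$. Hence $EE_{j+1}=E_{j+1}E=0$, and the claim follows for $j+1$.

The idempotents $E_0,\dots,E_{q-1}$ therefore annihilate each other. Applying $\Delta$ to $2SDS^{-1}=D(1+E)^q$ gives $\dim E=1/q$. By Lemma 2(4), $\sum_{j<q}E_j=1$. It follows that $E_q=E_0$ and that each $E_j$ is a polynomial in $D$.

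Put $e_{j+qk}=E_jE_k'$. These idempotents sum to one and commute with $A,X,P_c,P_c'$. The element $T$ has inverse $S^{-1}(1-E+ES'^{-1})$, and $Te_iT^{-1}=e_{i+1}$ with indices modulo $q^2$.

*Step 2: the adjacency bits.* Put $A_i=Ae_i$ and $X_i=Xe_i$ for $i<q^2$, and put $X_{q^2}=\theta e_0$. By (R3),
$$X_0=0,\qquad T^{-1}X_{i+1}T=2X_i+A_i .$$
The element $X_i$ commutes with the idempotent $A_i$. By induction, each $X_i$ is annihilated in $e_i\mathcal Re_i$ by a nonzero polynomial whose roots are all integers.

Suppose that $X_{i+1}=te_{i+1}$ for an integer $t$. Then $X_i$ acts as $(t-1)/2$ on $A_i$, and as $t/2$ on $e_i-A_i$. One of these numbers is not an integer, so the corresponding idempotent vanishes. Thus $A_i=(t\bmod2)e_i$ and $X_i=\lfloor t/2\rfloor e_i$. Descending from $t=\theta$, we obtain $Ae_i=b_ie_i$ for every $i$.

*Step 3: the colouring.* Define $p_{j,c}=S^{-j}P_cS^je_0$. The factors $S^{-j}P_cS^j$ and $e_0$ commute, and $\sum_cp_{j,c}=e_0$. By (R2), $Fe_0=e_0F=e_0$, so $Fp_{k,c}F=p_{k,c}$. With $L=S^jS'^k$, the commutation relations give
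$$p_{j,c}=L^{-1}P_c\,e_{j+qk}L,\qquad p_{k,c}=Fp_{k,c}F=L^{-1}P_c'\,e_{j+qk}L .$$
If $jk$ is an edge, then $e_{j+qk}=e_{j+qk}A$. Hence $p_{j,c}p_{k,c}=0$ by (R4).

All these elements lie in the algebra generated by the six units of (R5) and their inverses. Apply the homomorphism of Lemma 4. The images of $S$ and $F$ are unitary, and those of $E$ and $P_c$ are orthogonal projections. The images of $e_0$ and $p_{j,c}$ are then orthogonal projections too, being products of commuting ones. The image of $e_0$ is nonzero, because $q^2$ of its conjugates sum to one. Its corner contains the required colouring. ∎

### 5.4. From polynomial equations to linear equations in triads

*Proof of Theorem 4.* Introduce a symbol $1$ for the identity, and a symbol for every initial segment of every monomial in $\Sigma(\kappa,\theta)$. Together with the original unknowns, these form a set $\mathcal X$ of fixed size. The system becomes a fixed list of product equations $ab=c$, including $1a=a$ and $a1=a$, and a fixed number of homogeneous linear equations.

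Take a triad $(f_1,f_2,f_3)$, and symbols $a_{ij}$ for $a\in\mathcal X$ and distinct $i,j\in\{1,2,3\}$. Consider the expressions
$$f_j+a_{ij},\qquad f_j-a_{ij},\qquad f_i+a_{ij},\tag{5}$$
$$f_j+a_{ij}+b_{jk}+c_{ik}\qquad(ab=c\text{ a product equation};\ i,j,k\text{ distinct}),\tag{6}$$
$$\tfrac12(f_i+f_j+1_{ij}+1_{ji}).\tag{7}$$
Introduce one further triad for each expression. Define $a_{ij}$ as the first member of the triad assigned to $f_j+a_{ij}$, minus $f_j$. Impose two kinds of linear conditions:

- the first member of each new triad equals its expression;
- for each linear equation $\sum_a\gamma_aa=0$ and each $i\ne j$, we have $\sum_a\gamma_aa_{ij}=0$.

These conditions define the forms $\ell_k$. The numbers of triads and forms are absolute constants.

*The halting case.* Lemma 5 gives matrices with a computable norm bound that satisfy the product equations exactly and the linear equations to any accuracy. Let $\mathsf E_{ij}$ be the $3\times3$ matrix units, and put $f_i=\mathsf E_{ii}\otimes I$ and $a_{ij}=\mathsf E_{ij}\otimes a$.

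Expression (6) is the conjugate of $f_j$ by $(1-b_{jk})(1+a_{ij})$. Each expression in (5) is the conjugate of $f_i$ or $f_j$ by $1\pm a_{ij}$. Expression (7) is a unitary conjugate of $f_i$. Conjugating the whole triad $(f_1,f_2,f_3)$ and reordering it completes each expression to a triad. All members have normalized rank $1/3$, and their norms have a computable bound independent of the accuracy. This proves (1).

*The non-halting case.* Suppose that the conditions hold in a limit ring $\mathcal R$. Then (5)–(7) are idempotent. From (5),
$$a_{ij}^2=0,\qquad a_{ij}=f_ja_{ij}+a_{ij}f_j=f_ia_{ij}+a_{ij}f_i .$$
Multiplying on both sides by members of the triad shows that
$$a_{ij}=f_ia_{ij}f_j+f_ja_{ij}f_i.\tag{8}$$
Put $\alpha_{ij}(a)=f_ia_{ij}f_j$. The $(i,k)$ block of the idempotent equation for (6) is
$$\alpha_{ij}(a)\alpha_{jk}(b)=\alpha_{ik}(c)\qquad\text{whenever }ab=c.$$
Define $\varphi(a)=\alpha_{12}(a)\alpha_{21}(1)$. For each product equation $ab=c$,
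$$
\begin{aligned}
\varphi(a)\alpha_{12}(b)&=\alpha_{12}(a)\alpha_{21}(1)\alpha_{13}(1)\alpha_{32}(b)\\
&=\alpha_{12}(a)\alpha_{23}(1)\alpha_{32}(b)=\alpha_{13}(a)\alpha_{32}(b)=\alpha_{12}(c).
\end{aligned}\tag{9}
$$
Hence $\varphi(a)\varphi(b)=\varphi(c)$, and $\varphi$ also respects the linear equations.

If the idempotent $e=\varphi(1)$ were nonzero, $\varphi$ would solve $\Sigma(\kappa,\theta)$ in $e\mathcal Re$. Lemmas 2(4) and 5 exclude this. So $\varphi(1)=0$, and (9) gives $\alpha_{12}(1)=0$. By symmetry, $f_i1_{ij}f_j=0$ for all $i\ne j$.

Transposition is an anti-automorphism of $\mathcal R$ that preserves triads and linear conditions. The same argument for the transposed solution gives $f_j1_{ij}f_i=0$. By (8), $1_{ij}=0$. Now (7) says that $(f_i+f_j)/2$ is idempotent, which forces $f_i+f_j=0$ for all $i\ne j$. This contradicts $f_1+f_2+f_3=1$ and proves (2). ∎

## 6. Example

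The advantage of general filter banks is already visible on nine vertices. Take parameters $\eta,\eta',\xi_1,\xi_2,\xi_3$ and a positive integer $s$, and put $u=\eta+s(\eta-\eta')$. The vertex signals and their rates are as follows.

| Vertex signal | Rate |
|---|---|
| $\eta$ and $\eta'$ | $1$ each |
| $u+\xi_j$ and $u-\xi_j$, for $j=1,2,3$ | $1/2$ each |
| $\eta+s(\xi_1+\xi_2+\xi_3)$ | $0$ |

By Lemma 1 these are the low-pass signals of a graph with $B_{\mathcal G}=5$. The rates are critical.

*Sampling and reconstruction.* Let the two vertices of pair $j$ apply complementary orthogonal projections $P_j$ and $I-P_j$ of rank $n/2$. Put $g_j=2P_j-I$ and $g=g_1+g_2+g_3$.

Let $z,z'$ be the noise at the first two vertices. The error in $u$ is $e=(1+s)z-sz'$, of variance $\gamma=(1+s)^2+s^2$. The error in $\xi_j$ is $z_j-g_je$, where the $z_j$ are unit white noises uncorrelated with each other and with $z,z'$. Since $\tau(g_j)=0$, each paired vertex has mean squared error $1+2\gamma$. The last vertex has mean squared error $1+3s^2+s^2\gamma\,\tau(g^2)$. The noise gain is therefore
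$$9+12\gamma+3s^2+s^2\gamma\,\tau(g^2).\tag{10}$$

*Multi-band sampling.* At these rates, every subband must use the first two vertices and exactly one vertex of each pair. So $g$ is an odd integer on every subband, and $\tau(g^2)\ge1$.

*Two-tap filters.* Take $n=2$, and let $P_j$ project onto $(\cos(j\pi/3),\sin(j\pi/3))$. The three reflections $g_j$ sum to zero, so the last term of (10) vanishes.

For $s=10$, the two-tap scheme has gain $2961$, while every multi-band scheme has gain at least $25061$. The ratio grows like $2s^2/27$.

## 7. Conclusion

The critical sampling rate of a jointly bandlimited TVGS has a simple formula. The best noise gain at that rate, for linear schemes with prescribed vertex rates, has no computable constant-factor approximation. This holds even when the number of vertices is fixed and all rates are equal.

The constant $N_0$ is very large, and the weights are specially constructed. The proof does not cover sparse unweighted graphs, nonlinear reconstruction, or a fixed positive amount of oversampling. It would be useful to know which of these settings admit a computable approximation.

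## Appendix A. Proof of Lemma 4

### A.1. A space of inner products

For positive definite matrices put $\operatorname{dist}(y,z)=\|\log(y^{-1/2}zy^{-1/2})\|_2$. We use the following standard facts [19, Chapter 6], [20].

- **(F1)** This is a metric, invariant under $y\mapsto gyg^*$ for invertible $g$. It satisfies $\|\log y-\log z\|_2\le\operatorname{dist}(y,z)$.
- **(F2)** Points $y_1,\dots,y_r$ have a Karcher mean $z$. It is symmetric in the points, commutes with the maps $y\mapsto gyg^*$, and satisfies $\sum_i\log(z^{-1/2}y_iz^{-1/2})=0$.
- **(F3)** The distance between the means of $(y_i)$ and $(y_i')$ is at most the average of $\operatorname{dist}(y_i,y_i')$.
- **(F4)** The mean $y\#z$ of two points satisfies, for every $x$,
$$\operatorname{dist}(x,y\#z)^2\le\tfrac12\operatorname{dist}(x,y)^2+\tfrac12\operatorname{dist}(x,z)^2-\tfrac14\operatorname{dist}(y,z)^2.$$

Let $\mathcal Y$ consist of the positive definite sequences $y$ with $y,y^{-1}\in\mathcal B$. Give it the limit of these distances, and identify points at distance zero. By Lemma 2, distances are finite, and sequences that agree modulo $\mathcal N$ are identified. Hence $\mathcal R^\times$ acts isometrically by $g\cdot y=gyg^*$.

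The equation in (F2) and the inequalities $1-t^{-1}\le\log t\le t-1$ give $z\le r^{-1}\sum_iy_i$ and $z^{-1}\le r^{-1}\sum_iy_i^{-1}$. So $\mathcal Y$ is closed under coordinatewise means, which are well defined by (F3). By (F3) and (F4), the completion $\overline{\mathcal Y}$ is a complete CAT(0) space. The Bruhat–Tits theorem [21, II.2.8] says that a group of isometries of such a space has a fixed point if it has a bounded orbit.

### A.2. The group $\rho(\Lambda)$ has a fixed point

The subgroup $\Lambda_{ij}$ generated by $\Lambda_i$ and $\Lambda_j$ is nilpotent and generated by finitely many torsion elements. It is therefore finite. Put $\epsilon=1/\sqrt5$.

*An angle bound.* Consider a unitary representation of $\Lambda_{ij}$ without nonzero invariant vectors. If $a$ is fixed by $\Lambda_i$ and $b$ is fixed by $\Lambda_j$, then
$$|\langle a,b\rangle|\le\epsilon\|a\|\,\|b\|.\tag{11}$$

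It suffices to treat a nontrivial irreducible representation. There the commutators $[x,x']$, with $x\in\Lambda_i$ and $x'\in\Lambda_j$, are scalars. If they all equal one, the representation is a nontrivial character, so $a=0$ or $b=0$. Otherwise some $[x,x']$ is a primitive fifth root of unity. Let $p$ and $p'$ project onto the fixed spaces of $x$ and $x'$. Then $px'^kp=0$ for $k=1,\dots,4$. Hence $pp'p=p/5$, which gives (11).

*A local inequality.* Let $y_i,y_j\in\mathcal Y$ be fixed by $\Lambda_i,\Lambda_j$, respectively. Let $z=z_{ij}$ be the mean of the $2|\Lambda_{ij}|$ points $g\cdot y_i$ and $g\cdot y_j$, for $g\in\Lambda_{ij}$. It is fixed by $\Lambda_{ij}$. Define
$$a(g)=\log\big(z^{-1/2}(g\cdot y_i)z^{-1/2}\big),\qquad b(g)=\log\big(z^{-1/2}(g\cdot y_j)z^{-1/2}\big).$$
These are functions on $\Lambda_{ij}$ with values in the Hilbert space ultraproduct for $\|\cdot\|_2$. Give such functions the inner product averaged over $\Lambda_{ij}$.

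By (F1), $a$ is right $\Lambda_i$-invariant, $b$ is right $\Lambda_j$-invariant, and $\|a-b\|\le\operatorname{dist}(y_i,y_j)$. Also $\|a\|=\operatorname{dist}(z,y_i)$ and $\|b\|=\operatorname{dist}(z,y_j)$. By (F2), the averages of $a$ and $b$ are opposite, so their contribution to $\langle a,b\rangle$ is nonpositive. Applying (11) to the parts of mean zero gives $\operatorname{Re}\langle a,b\rangle\le\epsilon\|a\|\|b\|$. Therefore
$$(1-\epsilon)\big(\operatorname{dist}(z_{ij},y_i)^2+\operatorname{dist}(z_{ij},y_j)^2\big)\le\operatorname{dist}(y_i,y_j)^2.\tag{12}$$

*Iteration.* Start with points $y_i$ fixed by $\Lambda_i$, for example means of orbits. Put $\mathcal E=\sum_{i<j}\operatorname{dist}(y_i,y_j)^2$. For $\{i,j,k\}=\{1,2,3\}$, replace $y_i$ by $\tilde y_i=z_{ij}\#z_{ik}$, which is again fixed by $\Lambda_i$. By (F3) and the triangle inequality,
$$\operatorname{dist}(\tilde y_i,\tilde y_j)^2\le\tfrac14\operatorname{dist}(z_{ik},z_{jk})^2\le\tfrac12\big(\operatorname{dist}(z_{ik},y_k)^2+\operatorname{dist}(z_{jk},y_k)^2\big).$$
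Summing and using (12) gives
$$\tilde{\mathcal E}\le\frac{\mathcal E}{2(1-\epsilon)}\le0.91\,\mathcal E.$$
By (F3) and (12), we also have $\operatorname{dist}(y_i,\tilde y_i)\le\sqrt{2\mathcal E}$. Under iteration, the three points therefore converge to a common limit $o\in\overline{\mathcal Y}$. It is fixed by all of $\rho(\Lambda)$.

### A.3. Unitarization

Let $v$ be a group word in six letters. Since the $G_i$ commute with $\rho(\Lambda)$, equation (4) gives
$$v(G)\,\rho(v(w))=W\rho(v(w))W^{-1}.$$
As $o$ is fixed by $\rho(\Lambda)$, it follows that
$$\operatorname{dist}(v(G)\cdot o,\ W\cdot o)=\operatorname{dist}(W^{-1}\cdot o,\ o).$$
The right side does not depend on $v$. So the group generated by the $G_i$ has a bounded orbit, and hence a fixed point in $\overline{\mathcal Y}$.

Given $0<\delta<1$, choose $y\in\mathcal Y$ so close to this point that $\operatorname{dist}(G_i\cdot y,y)<\delta$ for all $i$. Put $\tilde G_i=y^{-1/2}G_iy^{1/2}$, using representatives as in Lemma 2(1). Then $\lim\|\log(\tilde G_i\tilde G_i^*)\|_2<\delta$. On a set of indices $\nu$ in the ultrafilter, all but $\delta n_\nu$ singular values of each $\tilde G_i$ lie in $[e^{-\sqrt\delta},e^{\sqrt\delta}]$. Let $U_i$ be the unitary polar factor of $\tilde G_i$.

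Let $r$ be a rational noncommutative Laurent polynomial with $r(G)=0$ in $\mathcal R$. Then $r(\tilde G)\in\mathcal N$. So, on a set of indices in the ultrafilter, $r(\tilde G)$ is a matrix of norm at most $\delta$ plus a matrix of rank at most $\delta n_\nu$.

Pass from $\tilde G_i$ to $U_i$ in two steps. First replace the exceptional singular values by one, which changes the value of $r$ by a matrix of rank $O_r(\delta n_\nu)$. Then replace the remaining singular values by one, which changes it by $O_r(\sqrt\delta)$ in operator norm. Thus $r(U)$ is a matrix of norm $O_r(\sqrt\delta)$ plus a matrix of rank $O_r(\delta n_\nu)$. Since $\|r(U)\|=O_r(1)$, we conclude that
$$\|r(U)\|_2=O_r(\sqrt\delta),$$
with a constant independent of $y$.

There are countably many such polynomials $r$. For each $m$, choose $\delta$ and then $\nu$ so that the first $m$ of them satisfy $\|r(U)\|_2\le1/m$. The resulting sequences of unitary matrices satisfy, in their tracial ultraproduct, every rational relation satisfied by the $G_i$. They define the required homomorphism. ∎
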